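# Duality Mappings, Gauges and Hölder Metric Subregularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual criteria of Hölder metric subregularity test the coderivative of a mapping on multipliers supplied by the duality mapping of the range space. The fields of multipliers that can serve this purpose in Asplund spaces are determined. An arbitrary field gives a valid fuzzy criterion if and only if it approximately contains the normalized *sub*differential of a Lipschitz gauge. A single-valued acute Borel field gives a valid exact criterion if and only if it consists of normalized *super*gradients of such a gauge. For the duality mapping itself, the exact and approximate criteria are valid if and only if the norm is Fréchet differentiable. In particular, several published criteria fail already in the plane.

## 1 Introduction

This article concerns the choice of multipliers in coderivative criteria of Hölder metric subregularity.

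Let $F:X\rightrightarrows Y$ be a set-valued mapping between Banach spaces, $0\in F(\bar x)$, and $q\in(0,1]$. Recall that $F$ is *Hölder metrically subregular of order $q$* at $(\bar x,0)$ when the modulus
$$
{}^sr_q[F](\bar x,0):=\liminf_{x\to\bar x,\ x\notin F^{-1}(0)}\frac{d(0,F(x))^q}{d(x,F^{-1}(0))}
$$
is positive. The usual dual sufficient conditions bound from below the norms of the elements of the coderivative $D^*F(x,y)(y^*)$ at nearby points with $x\notin F^{-1}(0)$; cf. [9]. The fewer multipliers $y^*$ have to be tested, the more mappings a condition covers.

Zheng and Ng [18] restricted the multipliers to those close to the values of the duality mapping
$$
J(y):=\{y^*\mid \|y^*\|=1,\ \langle y^*,y\rangle=\|y\|\}.
$$
Li and Mordukhovich [14] treated the Hölder case. Kruger [11,12] organized such conditions into a hierarchy of subdifferential slopes, and in [13] replaced the norm by a more general function. A later account is given in [3].

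All these conditions are obtained by choosing a function on $Y$ and applying the Ekeland variational principle. We ask the converse question: *which fields of multipliers can stand in place of $J$, and must they come from a function?* It does not seem to have been considered before.

The answer depends on whether the field may be evaluated near $y$ (a *fuzzy* criterion) or only at $y$ (an *exact* criterion). Theorem 1 settles the fuzzy case for all fields. Theorem 2 settles the exact case for single-valued acute Borel fields, and Theorem 3 does so for $J$. The last theorem also shows that the approximate criterion, stated in [12] for all Asplund spaces, is false for every norm that is not Fréchet differentiable.

The sufficiency parts follow the standard scheme of the cited papers; the contribution lies in the necessity parts. These borrow three ideas. The first is Perron's method for Hamilton–Jacobi equations [2,5,10]. The second is the alternative between descending cycles and potentials, familiar from integrability theory [8]; cf. also conservative fields [1]. The third is that concave kinks carry no nonzero Fréchet normals. It was used to characterize Asplund spaces in [7] and, through necessary conditions for subregularity, in [17].

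Throughout, $X$ and $Y\ne\{0\}$ are Asplund spaces and $\operatorname{gph}F$ is closed. We write $\mathbb S$ and $\mathbb S^*$ for the unit spheres of $Y$ and $Y^*$, $\mathbb B^*$ for a closed dual unit ball, $B_r(z)$ for a closed ball, and $i_G$ for the indicator function of $G$. For nonzero vectors or functionals we put $\hat a:=a/\|a\|$, so that
$$
\|\hat a-\hat b\|\le 2\|a-b\|/\|a\|. \tag{1}
$$
The symbols $\partial$ and $N$ denote the Fréchet subdifferential and normal cone, $\partial^+f:=-\partial(-f)$, and
$$
D^*F(x,y)(y^*):=\{x^*\mid (x^*,-y^*)\in N_{\operatorname{gph}F}(x,y)\}.
$$
The slope of a function is $|\nabla f|(t):=\limsup_{s\to t}[f(t)-f(s)]_+/d(s,t)$. If $f\ge0$ and $\alpha>0$, then $\partial(f^\alpha)=\alpha f^{\alpha-1}\partial f$ wherever $0<f<\infty$ [4, Lemma 2.3].

**Lemma 1 (Fuzzy calculus).** *Let $Z$ be Asplund, $f:Z\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, $f(z_0)<\infty$, and $\eta,r>0$.*

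*(i) If $f_1$ is Lipschitz near $z_0$ and $z^*\in\partial(f_1+f)(z_0)$, then $z^*\in\partial f_1(z_1)+\partial f(z_2)+\eta\mathbb B^*$ for some $z_1,z_2\in B_\eta(z_0)$.*

*(ii) If $f(z)\ge f(z_0)+\langle z^*,z-z_0\rangle-\eta r$ on $B_r(z_0)$, then $d(z^*,\partial f(z))<3\eta$ for some $z$ with $\|z-z_0\|<r$.*

*Proof.* Part (i) is Fabian's sum rule [6], [15, Theorem 2.33]. In (ii), the Ekeland principle gives a $z_1\in B_{r/2}(z_0)$ minimizing $f-z^*+2\eta\|\cdot-z_1\|$ on $B_r(z_0)$, and (i) applies. ∎

Section 2 introduces the slopes associated with a field and gives the sufficient conditions. Fuzzy criteria are classified in Section 3. Section 4 treats exact criteria and ends with examples.

## 2 Multiplier fields and slopes

### 2.1 Definitions

A *field* is a mapping $T:Y\setminus\{0\}\rightrightarrows\mathbb S^*$ with $T(ty)=T(y)$ for $t>0$. It is *acute* if, for some $a>0$, one has $\langle y^*,y\rangle\ge a\|y\|$ whenever $y^*\in T(y)$. The enlargements of $T$ are the fields
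$$
T_\rho(y):=\{y^*\in\mathbb S^*\mid \exists\, v\in\mathbb S,\ v^*\in T(v):\ \|v-\hat y\|<\rho,\ \|v^*-y^*\|<\rho\}.
$$
Their graphs are relatively open, and $(T_\rho)_{\rho'}\subset T_{\rho+\rho'}$. Inclusions between fields are understood pointwise.

Put $\xi_q(y):=\|y\|^{1-q}/q$ and
$$
\Omega_\rho:=\{(x,y)\in\operatorname{gph}F\mid \|x-\bar x\|<\rho,\ \|y\|<\rho,\ x\notin F^{-1}(0)\}.
$$
This set is relatively open in $\operatorname{gph}F$. We omit the reference point $(\bar x,0)$ from the notation from now on. The *exact* and *fuzzy $(q,T)$-slopes* of $F$ are
$$
\overline{|\partial F|}_{q,T}:=\lim_{\rho\downarrow0}\ \inf\Big\{\frac{\|x^*\|}{\xi_q(y)}\ \Big|\ (x,y)\in\Omega_\rho,\ x^*\in D^*F(x,y)\big(T(y)+\xi_q(y)\rho\mathbb B^*\big)\Big\}, \tag{2}
$$
$$
\overline{|\partial F|}^{\,f}_{q,T}:=\lim_{\rho\downarrow0}\ \inf\Big\{\frac{\|x^*\|}{\xi_q(y)}\ \Big|\ (x,y)\in\Omega_\rho,\ x^*\in D^*F(x,y)\big(T_\rho(y)\big)\Big\}, \tag{3}
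$$
where $\inf\emptyset=+\infty$. Normalizing the multipliers and using (1) shows that (3) never exceeds (2).

For $T=J$, (2) is the strict subdifferential $q$-slope $\overline{|\partial F|}_q$ of [12]. Its *approximate* version in [12] is
$$
\overline{|\partial F|}^{\,a}_q:=\lim_{\rho\downarrow0}\ \inf_{(x,y)\in\Omega_\rho}\ \liminf_{v\to y}\ \inf\Big\{\frac{\|x^*\|}{\xi_q(y)}\ \Big|\ x^*\in D^*F(x,y)\big(J(v)+\xi_q(y)\rho\mathbb B^*\big)\Big\}. \tag{4}
$$
Here $v=y$ is allowed, so $\overline{|\partial F|}^{\,a}_q\le\overline{|\partial F|}_q$.

With $Y$, $T$ and $q$ fixed, a slope is called *valid* if its positivity implies ${}^sr_q[F]>0$ for all $X$, $F$ and $\bar x$.

A *gauge* is a positively homogeneous Lipschitz function $p:Y\to\mathbb R$ with $\inf_{\mathbb S}p>0$. Convexity is not required. After multiplication by a constant,
$$
\mu\|y\|\le p(y)\le\|y\|\quad(y\in Y) \tag{5}
$$
for some $\mu>0$. By homogeneity, each subgradient or supergradient $\zeta$ of $p$ at $y\ne0$ satisfies $\langle\zeta,y\rangle=p(y)$, and so $\|\zeta\|\ge\mu$. Hence $p$ generates two acute fields:
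$$
J_p(y):=\{\hat\zeta\mid\zeta\in\partial p(y)\},\qquad J_p^+(y):=\{\hat\zeta\mid\zeta\in\partial^+p(y)\}.
$$

### 2.2 Lower estimates of the modulus

**Lemma 2.** *Let a gauge $p$ satisfy (5), and set $f(x,y):=p(y)+i_{\operatorname{gph}F}(x,y)$. If ${}^sr_q[F]<\gamma<\infty$ and $\eta>0$, then there are $(x,y)\in\Omega_\eta$ and $(x^*,v^*)\in\partial f(x,y)$ with $\|x^*\|<\gamma\xi_q(y)$ and $\|v^*\|<\eta\xi_q(y)$.*

*Proof.* Fix $\gamma'\in({}^sr_q[F],\gamma)$. Arbitrarily near $(\bar x,0)$ there is an $(x_0,y_0)\in\operatorname{gph}F$ with $\|y_0\|^q<\gamma'd(x_0,F^{-1}(0))$. The Ekeland principle gives a point $(x_1,y_1)$ minimizing
$$
(u,v)\mapsto f(u,v)^q+\gamma'\|u-x_1\|+\tfrac\eta2\|v-y_1\|
$$
and satisfying $p(y_1)^q+\gamma'\|x_1-x_0\|\le\|y_0\|^q$. Thus $\|x_1-x_0\|<d(x_0,F^{-1}(0))$ and $\|y_1\|\le\|y_0\|/\mu$, so we may assume that $(x_1,y_1)\in\Omega_\eta$.

By Lemma 1(i), $f^q$ has a subgradient at some $(x,y)\in\Omega_\eta$ whose components have norms less than $\gamma$ and $\eta$. Divide it by $qp(y)^{q-1}\ge1/\xi_q(y)$. ∎

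**Proposition 1.** *Let a gauge $p$ satisfy (5), and denote the infimum in (3) by $\sigma(\rho)$.*

*(i) If $J_p\subset T_{\rho/2}$, then ${}^sr_q[F]\ge\mu\,\sigma(\rho)$.*

*(ii) If $T(y)\cap J_p^+(y)\ne\emptyset$ for all $y\neq0$, then ${}^sr_q[F]\ge\mu\,\overline{|\partial F|}_{q,T}$.*

*Proof.* Let ${}^sr_q[F]<\gamma<\infty$ and $\eta\in(0,1)$. Take $x,y,x^*,v^*$ from Lemma 2.

(i) Assume that $\eta<\rho$ and $\theta:=\eta/q<\mu\min\{1,\rho/4\}$. Lemma 1(i) gives $(x',y')\in\Omega_\rho$, $y''\neq0$, $\zeta\in\partial p(y'')$ and $u^*\in D^*F(x',y')(y^*)$ such that
$$
\|\widehat{y''}-\widehat{y'}\|<\rho/2,\qquad \|y^*-\zeta\|<\theta,\qquad \|u^*\|<\gamma\xi_q(y').
$$
Then $\|y^*\|>\mu-\theta$ and, by (1), $\widehat{y^*}\in T_\rho(y')$. Hence $\sigma(\rho)\le\gamma/(\mu-\theta)$. Let $\eta\downarrow0$ and $\gamma\downarrow{}^sr_q[F]$.

(ii) Choose $\zeta\in\partial^+p(y)$ with $\hat\zeta\in T(y)$. A sum of Fréchet subgradients is a subgradient of the sum, and $i_{\operatorname{gph}F}=f-p$. Therefore $(x^*,v^*-\zeta)\in N_{\operatorname{gph}F}(x,y)$. Division by $\|\zeta\|\ge\mu$ shows that the infimum in (2) with $\rho=\eta/\mu$ is at most $\gamma/\mu$. Pass to the same limits. ∎

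## 3 Fuzzy criteria

The next theorem imposes no assumptions on the field.

**Theorem 1.** *Let $T$ be a field and $q\in(0,1]$. The following conditions are equivalent:*

*(a) the fuzzy $(q,T)$-slope is valid;*

*(b) its positivity implies ${}^sr_q[F]>0$ for all closed-graph mappings $F:\mathbb R\rightrightarrows Y$;*

*(c) for every $\varepsilon>0$, there is a gauge $p$ with $J_p\subset T_\varepsilon$.*

*In particular, validity does not depend on $q$.*

*Proof.* (c) ⇒ (a) follows from Proposition 1(i), and (a) ⇒ (b) is trivial. Assume (b) and fix $\varepsilon\in(0,1)$. We construct a gauge with $J_p\subset T_{3\varepsilon}$.

Call a closed set $G\subset\mathbb R\times Y$ *steep* if
$$
(x,y)\in G,\quad y\ne0,\quad (x^*,-y^*)\in N_G(x,y),\quad y^*\in T_\varepsilon(y)\quad\Longrightarrow\quad |x^*|\ge\xi_q(y).
$$
Let $\mathcal G$ consist of the steep sets $G$ on which $x\le C\|y\|^q$ for some finite $C\ge0$, and let $C(G)$ be the least such constant. We use three elementary facts.

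- A normal to a union is normal to every member containing the point.
- The family $\mathcal G$ is invariant under the shifts $(x,y)\mapsto(x-t,y)$ and the dilations $(x,y)\mapsto(t^qx,ty)$, $t>0$. For the latter, note that $\xi_q(ty)=t^{1-q}\xi_q(y)$.
- If $w$ is Lipschitz near $y$ and $(x^*,-y^*)$, $y^*\ne0$, is normal at $(x,y)$ to $\operatorname{hypo}w:=\{(x,y)\mid x\le w(y)\}$, then $x^*>0$ and $y^*/x^*\in\partial^+w(y)$.

Supergradients of $\|\cdot\|^q$ at $y\ne0$ have norm at most $1/\xi_q(y)$. Hence $\operatorname{hypo}\|\cdot\|^q\in\mathcal G$, and $C:=\sup_{G\in\mathcal G}C(G)\ge1$.

*Step 1: $C<\infty$.* Choose $(x_k,y_k)\in G_k\in\mathcal G$ with $x_k>0$ and $x_k/\|y_k\|^q\to C$. After a dilation, $x_k=1/k$. Let $\phi_k:\mathbb R\to(-\infty,2/k)$ be a $C^1$ diffeomorphism that is the identity on $(-\infty,1/k]$ and satisfies $0<\phi_k'\le1$. Set
$$
G_k':=\{(\phi_k(x),y)\mid(x,y)\in G_k\}.
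$$
This set is closed, since on $G_k$ the coordinate $x$ is bounded above when $y$ is bounded. It is steep, since a normal $(x^*,-y^*)$ to $G_k'$ corresponds to the normal $(\phi_k'(x)x^*,-y^*)$ to $G_k$. Define
$$
\operatorname{gph}F:=\big((-\infty,0]\times Y\big)\cup\bigcup_kG_k'.
$$
The union is locally finite in $\{x>0\}$, so the graph is closed. Moreover, $F^{-1}(0)=(-\infty,0]$ and $y_k\in F(1/k)$. At $\bar x=0$ we obtain
$$
\overline{|\partial F|}^{\,f}_{q,T}\ge1,\qquad {}^sr_q[F]\le1/C. \tag{6}
$$
By (b), $C<\infty$.

*Step 2: the closure $H$ of $\bigcup_{G\in\mathcal G}G$ belongs to $\mathcal G$.* Only steepness needs to be checked. Let $z^*\in N_H(\bar z)$ and $\eta>0$. For all small $r$,
$$
\langle z^*,z-\bar z\rangle\le\eta r/2\quad\text{on }H\cap B_{2r}(\bar z).
$$
Choose $G\in\mathcal G$ and $z_0\in G\cap B_r(\bar z)$ with $|\langle z^*,z_0-\bar z\rangle|\le\eta r/2$. Lemma 1(ii), applied to $i_G$, gives a $z\in G\cap B_{2r}(\bar z)$ with $d(z^*,N_G(z))<3\eta$.

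The conditions violating steepness are
$$
y\ne0,\quad y^*\ne0,\quad\widehat{y^*}\in T_\varepsilon(y),\quad|x^*|<\xi_q(y)\|y^*\|.
$$
They are open, so a violation for $H$ would produce one for some $G\in\mathcal G$. This proves the claim.

Thus $H$ is the largest member of $\mathcal G$. By invariance, $H=\operatorname{hypo}u$, where $u$ is positively homogeneous of degree $q$ and $\|\cdot\|^q\le u\le C\|\cdot\|^q$. The lower semicontinuous envelope $g$ of $u$ has the same two properties.

*Step 3: if $y_0\ne0$ and $\zeta\in\partial g(y_0)$, then $\hat\zeta\in T_{2\varepsilon}(y_0)$.* Homogeneity gives $\langle\zeta,y_0\rangle=qg(y_0)>0$, so $\zeta\neq0$. Suppose the claim fails. Then, for some $\delta\in(0,\|y_0\|)$,
$$
\zeta'\ne0\ \text{ and }\ \widehat{\zeta'}\notin T_\varepsilon(y)\qquad\text{whenever }\|y-y_0\|\le\delta,\ \|\zeta'-\zeta\|\le2\delta. \tag{7}
$$
Choose $r\in(0,\delta)$ such that $g(y)\ge g(y_0)+\langle\zeta,y-y_0\rangle-\delta\|y-y_0\|$ on $B_r(y_0)$. Put
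$$
w(y):=g(y_0)+\delta r/2+\langle\zeta,y-y_0\rangle-2\delta\|y-y_0\|,
$$
$$
G:=H\cup\{(x,y)\mid y\in B_r(y_0),\ x\le w(y)\}.
$$
The set $G$ is closed, and $x/\|y\|^q$ is bounded above on the added part.

If $r/2\le\|y-y_0\|\le r$, then $w(y)\le g(y)\le u(y)$. Hence every point of $G\setminus H$ satisfies $\|y-y_0\|<r/2$, and normals to $G$ there are normal to $\operatorname{hypo}w$. All supergradients of $w$ lie within $2\delta$ of $\zeta$. By (7), steepness is not violated on $G\setminus H$, and by Step 2 it is not violated on $H$.

So $G\in\mathcal G$, and therefore $G\subset H$. This means that $w\le u$ near $y_0$. Since $w$ is continuous, $w(y_0)\le g(y_0)$, a contradiction.

*Step 4: regularization.* The function $p_0:=g^{1/q}$ is lower semicontinuous and positively homogeneous, and has the same normalized subgradients as $g$ away from $0$. Also $\|\cdot\|\le p_0\le M\|\cdot\|$, where $M:=C^{1/q}$. For $L>4M/\varepsilon$, define
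$$
p(y):=\inf_{z\in Y}\{p_0(z)+L\|y-z\|\}.
$$
This is a gauge, and $\|\cdot\|\le p\le M\|\cdot\|$.

Let $y\in\mathbb S$ and $\zeta\in\partial p(y)$, so that $\|\zeta\|\ge1$. Put $\eta:=\varepsilon/6$. Choose $r\in(0,\varepsilon/8)$ and then $z_0$ such that
$$
p(y+h)\ge p(y)+\langle\zeta,h\rangle-\eta r/2\quad(\|h\|\le r),
$$
$$
p_0(z_0)+L\|y-z_0\|\le p(y)+\eta r/2.
$$
For $\|h\|\le r$, it follows that
$$
p_0(z_0+h)\ge p(y+h)-L\|y-z_0\|\ge p_0(z_0)+\langle\zeta,h\rangle-\eta r.
$$
Lemma 1(ii) gives $z$ and $\zeta'\in\partial p_0(z)$ with
$$
\|\zeta'-\zeta\|<\varepsilon/2,\qquad \|z-y\|<r+(M+\eta r/2)/L<\varepsilon/2.
$$
By (1) and Step 3, $\hat\zeta\in T_{3\varepsilon}(y)$. ∎

The duality mapping is singled out by requiring that no constant be lost.

**Corollary 1 (Quantitative criteria).** *The estimate ${}^sr_q[F]\ge\overline{|\partial F|}^{\,f}_{q,T}$ holds for all $X$, $F$ and $\bar x$ if and only if $J\subset T_\varepsilon$ for every $\varepsilon>0$.*

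*Proof.* Sufficiency is Proposition 1(i) with $p=\|\cdot\|$. Conversely, the estimate and (6) force $C=1$. Then $g=\|\cdot\|^q$, and Step 3 gives $J\subset T_{2\varepsilon}$. ∎

**Corollary 2 (Finite dimensions).** *Let $\dim Y<\infty$, and let $T$ be an acute field whose graph is closed in $(Y\setminus\{0\})\times\mathbb S^*$.*

*(i) The fuzzy $(q,T)$-slope is valid if and only if $J_p\subset T$ for some gauge $p$.*

*(ii) If it is valid and $T\subset J$, then $T=J$.*

*Proof.* (i) Sufficiency follows from Theorem 1. For necessity, take gauges $p_k$ with $J_{p_k}\subset T_{1/k}$, where $k\ge4/a$. Every $\zeta\in\partial(\log p_k)(y)$ satisfies $\langle\zeta,y\rangle=1$ and $\langle\hat\zeta,\hat y\rangle\ge a-2/k\ge a/2$. Thus $\|\zeta\|\le2/(a\|y\|)$, and the functions $\log p_k$ are locally equi-Lipschitz on $Y\setminus\{0\}$.

Rescale $p_k$ so that it equals $1$ at a fixed point of each component of $Y\setminus\{0\}$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a gauge $p$. By Lemma 1(ii), each $\zeta\in\partial p(y)$, $y\neq0$, is a limit of subgradients of these $p_k$ at points tending to $y$. Closedness gives $\hat\zeta\in T(y)$.

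(ii) Here $J_p\subset J$. The gradients of $\log p$ and $\log\|\cdot\|$ are therefore parallel almost everywhere, and both take the value $1$ on $y$. So they coincide almost everywhere, $p/\|\cdot\|$ is locally constant, and $J=J_p\subset T$. ∎

## 4 Exact criteria

### 4.1 Descending loops

A *descending loop* for $T$ is a periodic Lipschitz curve $c:\mathbb R\to Y\setminus\{0\}$ such that, for some $\kappa>0$,
$$
|\nabla\langle v^*,c(\cdot)\rangle|(t)\ge\kappa\quad\text{for all }t\text{ and all }v^*\in T(c(t)). \tag{8}
$$
A curve on a compact interval satisfying (8), with one-sided slopes at the ends, gives such a loop when traversed back and forth.

**Proposition 2.** *Let $c$ be a descending loop for $T$. Define $F(x):=0$ for $x\le0$ and*
$$
F(x):=x^2e^{-1/x}\,c(e^{1/x})\quad(x>0).
$$
*Then $F:\mathbb R\to Y$ is locally Lipschitz and, at $\bar x=0$,*
$$
{}^sr_q[F]=0,\qquad\overline{|\partial F|}_{q,T}\ge\kappa\qquad\text{for all }q\in(0,1].
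$$
*If $T=J$ and (8) holds for all $v^*\in J(V_t)$, where $V_t$ is some neighbourhood of $c(t)$, then also $\overline{|\partial F|}^{\,a}_q\ge\kappa$.*

*Proof.* Write $\phi(x)=x^2e^{-1/x}$ and $\psi(x)=e^{1/x}$, so that $\phi\psi'=-1$. Let $L$ be a Lipschitz constant of $c$ and $M:=\max\|c\|$. The mapping $F$ is continuous, and its Lipschitz modulus at $x>0$ is at most $L+M\phi'(x)$. Hence it is locally Lipschitz. Since $F^{-1}(0)=(-\infty,0]$ and $\|F(x)\|\le M\phi(x)$, we have ${}^sr_q[F]=0$.

Let $x>0$, $y=F(x)$ and $x^*\in D^*F(x,y)(y^*)$. As $F$ is locally Lipschitz, $x^*\in\partial\langle y^*,F(\cdot)\rangle(x)$. Therefore, for every $v^*$,
$$
|x^*|\ge|\nabla\langle y^*,F(\cdot)\rangle|(x)\ge|\nabla\langle v^*,c(\cdot)\rangle|(\psi(x))-L\|y^*-v^*\|-M\|y^*\|\phi'(x).
$$
Take $v^*\in T(y)=T(c(\psi(x)))$ with $\|y^*-v^*\|\le\xi_q(y)\rho$. The right-hand side is then at least $\kappa-o(1)$ as $\rho\downarrow0$, uniformly on $\Omega_\rho$. Since $\xi_q(y)\le1$ for small $y$, the slope (2) is at least $\kappa$. For (4), use the same inequality with $v^*\in J(v)$ and $v\in\phi(x)V_{\psi(x)}$. ∎

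### 4.2 Single-valued fields

A single-valued field is called *Borel* if $y\mapsto\langle T(y),v\rangle$ is Borel measurable for each $v\in Y$.

**Theorem 2.** *Let $T$ be a single-valued acute Borel field and $q\in(0,1]$. The following conditions are equivalent:*

*(a) the exact $(q,T)$-slope is valid;*

*(b) its positivity implies ${}^sr_q[F]>0$ for all locally Lipschitz $F:\mathbb R\to Y$;*

*(c) $T$ has no descending loop;*

*(d) there is a gauge $p$ with $T(y)\in J_p^+(y)$ for every $y\ne0$.*

*Proof.* Propositions 1(ii) and 2 give (d) ⇒ (a) ⇒ (b) ⇒ (c). Assume (c) and set $\omega(y):=T(y)/\langle T(y),y\rangle$. Then
$$
\langle\omega(y),y\rangle=1,\qquad\omega(ty)=\omega(y)/t\quad(t>0),\qquad\|\omega(y)\|\le1/(a\|y\|).
$$

Consider curves $c(t)=\exp(h(t))\,z(t)$ on a compact interval, where $h$ is a real Lipschitz function and $z$ is a Lipschitz curve in $Y\setminus\{0\}$. They satisfy
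$$
\langle\omega(c(t)),c(s)-c(t)\rangle=h(s)-h(t)+\langle\omega(z(t)),z(s)-z(t)\rangle+O(|s-t|^2). \tag{9}
$$
The functional $T(c(t))$ is a multiple of $\omega(c(t))$ by a factor of at least $a\min\|c\|$. So it is enough to verify (8) with $\omega$ in place of $T$.

We use the Vitali–Carathéodory theorem [16, Theorem 2.25] in the following form. A bounded measurable function on a bounded interval has a lower semicontinuous majorant $m$ with the same supremum and an arbitrarily close integral. Lower semicontinuity gives, at *every* $t$,
$$
\liminf_{s\to t}\frac1{s-t}\int_t^sm\ge m(t). \tag{10}
$$

*Step 1: $\omega$ has zero integral over every closed polygon in $Y\setminus\{0\}$.* Otherwise, after reversing the orientation if necessary, there is a closed piecewise affine curve $z$ on $[0,1]$ with
$$
\int_0^1\beta<0,\qquad\beta(t):=\langle\omega(z(t)),z'_+(t)\rangle\quad(0\le t<1).
$$
Choose a majorant $m\ge\beta$ as above with $\delta:=-\int_0^1m>0$. Put $h(t):=-\int_0^t(m+\delta)$. Then $h(0)=h(1)=0$, so $c$ extends periodically. By (10), for every $t\in[0,1)$, expression (9) is at most $(-\delta+o(1))(s-t)$ as $s\downarrow t$. Thus $c$ is a descending loop, contrary to (c).

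*Step 2: construction of $p$.* By Step 1, there is a function $P$ on $Y\setminus\{0\}$ whose increments along polygons are the integrals of $\omega$. Its Lipschitz modulus at $y$ is at most $1/(a\|y\|)$, and $P(ty)=P(y)+\log t$.

The function $P$ is bounded on $\mathbb S$. Indeed, fix $e\in\mathbb S$ and $e^*\in J(e)$. If $y\in\mathbb S$ and $\langle e^*,y\rangle\ge0$, then
$$
\|(1-t)y+te\|\ge\max\{t,1-2t\}\ge1/3\quad(0\le t\le1),
$$
whence $|P(y)-P(e)|\le6/a$. For the other $y\in\mathbb S$, use $-e$.

Set $p:=\exp P$ and $p(0):=0$. This function is positively homogeneous and comparable to the norm, and its Lipschitz moduli are uniformly bounded. So it is a gauge.

*Step 3: $\omega(e)\in\partial^+P(e)$ for every $e\in\mathbb S$.* Otherwise there are $\delta>0$ and vectors $v_k$, with $t_k:=\|v_k\|$, such that
$$
t_1\le1/2,\qquad0<t_{k+1}\le t_k/2, \tag{11}
$$
$$
P(e+v_k)-P(e)-\langle\omega(e),v_k\rangle\ge3\delta t_k. \tag{12}
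$$
Let $z(0):=e$ and $z(t_k):=e+v_k$, and interpolate affinely. By (11), $z$ is $3$-Lipschitz on $[0,t_1]$ and $\|z\|\ge1/2$.

For $t>0$, set $\beta(t):=\langle\omega(z(t)),z'_-(t)\rangle$. On each $(t_{k+1},t_k]$, choose a majorant $m\ge-\beta$ as above with
$$
\int_{t_{k+1}}^{t_k}(m+\beta)\le\delta(t_k-t_{k+1}).
$$
The function $h(t):=\int_0^t(m+\delta)$ is Lipschitz.

If $t>0$, then, by (10), expression (9) is at most $(-\delta+o(1))(t-s)$ as $s\uparrow t$. To treat $t=0$, observe that
$$
h(t_k)\le2\delta t_k-\int_0^{t_k}\beta=2\delta t_k-P(e+v_k)+P(e).
$$
By (12), expression (9) with $t=0$ and $s=t_k$ is at most $-\delta t_k+O(t_k^2)$. Hence (8) holds on the whole of $[0,t_1]$, contrary to (c).

By homogeneity and the chain rule, $p(y)\omega(y)\in\partial^+p(y)$ for all $y\ne0$. This proves (d). ∎

### 4.3 The duality mapping

**Theorem 3.** *For each $q\in(0,1]$, the following conditions are equivalent:*

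*(a) the norm of $Y$ is Fréchet differentiable on $Y\setminus\{0\}$;*

*(b) the slope $\overline{|\partial F|}_q$ is valid;*

*(c) the slope $\overline{|\partial F|}^{\,a}_q$ is valid.*

*If (a) fails, there is one locally Lipschitz $F:\mathbb R\to Y$ such that, for all $q\in(0,1]$, both slopes are positive and ${}^sr_q[F]=0$.*

*Proof.* The implication (a) ⇒ (b) is in [12] and also follows from Proposition 1(ii). Next, (b) ⇒ (c) because $\overline{|\partial F|}^{\,a}_q\le\overline{|\partial F|}_q$. It remains to prove the last assertion.

Suppose the norm is not Fréchet differentiable at $e\in\mathbb S$. By convexity, there are $\delta>0$ and vectors $v_k$, with $t_k:=\|v_k\|$ satisfying (11), such that
$$
\|e+v_k\|+\|e-v_k\|-2\ge4\delta t_k.
$$
Let $z(0):=e$ and $z(\pm t_k):=e\pm v_k$, and interpolate affinely. Define the Lipschitz curve
$$
c(t):=(1+\delta|t|)\,z(t)/\|z(t)\|,\qquad|t|\le t_1.
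$$
We check the stronger hypothesis of Proposition 2 with $\kappa=\delta/2$.

Let $t\ne0$. The curve $z$ is piecewise affine near $t$, and the norm is directionally differentiable. So $c(t-s\operatorname{sgn}t)=c(t)+sw+o(s)$ as $s\downarrow0$, for some $w\in Y$. Since $\|c(t)\|=1+\delta|t|$, we can fix $s>0$ such that
$$
\|v+sw\|-\|v\|<-\delta s/2
$$
holds at $v=c(t)$, and hence on a neighbourhood $V_t$ of $c(t)$. The subgradient inequality gives $\langle v^*,w\rangle<-\delta/2$ for all $v^*\in J(V_t)$, as required.

At $t=0$, we have
$$
c(\pm t_k)-e=\pm v_k+(\delta t_k+1-\|e\pm v_k\|)e+O(t_k^2).
$$
Adding the two expansions yields
$$
c(t_k)+c(-t_k)-2e=-\alpha_ke+O(t_k^2),\qquad\alpha_k\ge2\delta t_k.
$$
If $v^*\in J(B_{1/4}(e))$, then $\langle v^*,e\rangle\ge1/2$. So one of the two numbers $\langle v^*,c(\pm t_k)-e\rangle$ is at most $-\delta t_k/2+O(t_k^2)$. Proposition 2 now applies. ∎

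**Remark 1.** For an arbitrary field, the results fit into the scheme
$$
\begin{array}{c}T\text{ meets some }J_p^+\\ \text{at every point}\end{array}
\ \Longrightarrow\
\begin{array}{c}\text{exact slope}\\ \text{valid}\end{array}
\ \Longrightarrow\
\begin{array}{c}\text{fuzzy slope}\\ \text{valid}\end{array}
\ \Longleftrightarrow\
\begin{array}{c}\text{each }T_\varepsilon\\ \text{contains some }J_p.\end{array}
$$
The first implication is reversible for the fields in Theorems 2 and 3. We do not decide whether it is reversible for other fields. The second is not reversible, as $J$ shows for any norm that is not Fréchet differentiable.

Theorem 3 contradicts some assertions of [12]. The following example confirms this independently of the preceding proofs.

**Example 1.** Let $Y=\mathbb R^2$ with $\|(s,t)\|=|s|+|t|$. Fix an integer $m>1/(2q)$ and consider the semialgebraic mapping
$$
F(x):=\{(s,t)\mid |s|+2|t|\ge x^{2m}\},\qquad x\in\mathbb R.
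$$
Its graph is closed, $F^{-1}(0)=\{0\}$, and $d(0,F(x))=x^{2m}/2$. Thus ${}^sr_q[F]=0$ at $\bar x=0$.

Let $x\ne0$, $y=(s,t)\in F(x)$, and $D^*F(x,y)(y^*)\ne\emptyset$. There are three cases.

- At interior points of the graph, $y^*=0$.
- At boundary points with $st=0$, the graph is locally a union of two smooth regions with different normal rays. Again $y^*=0$.
- At the remaining points, $y^*=\lambda(\operatorname{sgn}s,2\operatorname{sgn}t)$ with $\lambda\ge0$, whereas $J(v)=\{(\operatorname{sgn}s,\operatorname{sgn}t)\}$ for $v$ near $y$.

Since $\max\{|\lambda-1|,|2\lambda-1|\}\ge1/3$, in every case $d(y^*,J(v))\ge1/3$ for $v$ near $y$. Consequently,
$$
\overline{|\partial F|}^{\,a}_q=\overline{|\partial F|}_q=+\infty,
$$
and the limiting outer $q$-coderivative of [12] has empty graph.

**Remark 2.** Conditions (e), (f) and (i) of [12, Corollary 4] are therefore not sufficient as stated. The same example disproves [12, Propositions 5(i) and 7(iv)] and [13, Proposition 4.2(iv)]. The gap is in the proof of [12, Proposition 5(i)], where the limit over the radius in the fuzzy sum rule is interchanged with the infimum over the base point of the coderivative. The example does not affect the primal criteria of [12] or those for Fréchet smooth $Y$. For other norms, (4) can be replaced by (3) with $T=J$, by Corollary 1.

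**Example 2.** Let $Y$ be the Euclidean plane.

(i) Let $T(y)$ be $\hat y$ rotated through a fixed angle $\theta$, where $0<|\theta|<\pi/2$. The integral of $\omega$ over the unit circle is $2\pi\tan\theta\neq0$. If $J_p\subset T$ for a gauge $p$, then $\nabla\log p=\omega$ almost everywhere. Since $\omega$ is continuous, this holds everywhere, which is impossible. By Corollary 2 and Remark 1, neither slope is valid, however close $T$ is to $J$.

(ii) Let $p(s,t):=\min\{\sqrt{s^2+2t^2},\sqrt{2s^2+t^2}\}$, and let $T(y)$ be the normalized gradient of a norm attaining the minimum at $y$. This field is discontinuous, and $p$ is neither convex nor smooth. Nevertheless $T(y)\in J_p^+(y)$ everywhere, so both slopes are valid for all $q$.

## References

1. Bolte, J., Pauwels, E.: Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. Math. Program. 188, 19–51 (2021)
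2. Crandall, M.G., Ishii, H., Lions, P.-L.: User's guide to viscosity solutions of second order partial differential equations. Bull. Amer. Math. Soc. 27, 1–67 (1992)
3. Cuong, N.D., Kruger, A.Y.: Uniform regularity of set-valued mappings and stability of implicit multifunctions. arXiv:2001.07609
4. Cuong, N.D., Kruger, A.Y.: Error bounds revisited. arXiv:2012.03941
5. Deville, R., Godefroy, G., Zizler, V.: A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions. J. Funct. Anal. 111, 197–212 (1993)
6. Fabian, M.: Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. Acta Univ. Carolin. Math. Phys. 30, 51–56 (1989)
7. Fabian, M., Mordukhovich, B.S.: Nonsmooth characterizations of Asplund spaces and smooth variational principles. Set-Valued Anal. 6, 381–406 (1998)
8. Hurwicz, L., Richter, M.K.: Ville axioms and consumer theory. Econometrica 47, 603–619 (1979)
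9. Ioffe, A.D., Outrata, J.V.: On metric and calmness qualification conditions in subdifferential calculus. Set-Valued Anal. 16, 199–227 (2008)
10. Ishii, H.: Perron's method for Hamilton–Jacobi equations. Duke Math. J. 55, 369–384 (1987)
11. Kruger, A.Y.: Error bounds and metric subregularity. Optimization 64, 49–79 (2015)
12. Kruger, A.Y.: Error bounds and Hölder metric subregularity. Set-Valued Var. Anal. 23, 705–736 (2015). Statement numbers refer to arXiv:1411.6414
13. Kruger, A.Y.: Nonlinear metric subregularity. arXiv:1502.06159
14. Li, G., Mordukhovich, B.S.: Hölder metric subregularity with applications to proximal point method. SIAM J. Optim. 22, 1655–1684 (2012)
15. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I. Springer, Berlin (2006)
16. Rudin, W.: Real and Complex Analysis, 3rd edn. McGraw-Hill, New York (1987)
17. Wei, Z., Théra, M., Yao, J.-C.: Metric subregularity of multifunctions and applications to characterizations of Asplund spaces. arXiv:2509.11004
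18. Zheng, X.Y., Ng, K.F.: Metric subregularity and calmness for nonconvex generalized equations in Banach spaces. SIAM J. Optim. 20, 2119–2136 (2010)
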